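\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\half}{\tfrac12}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\arraystretch}{1.25}

\title{Stay-in-a-Set Games whose Nash Equilibria\\ All Require Exponential Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $N\ge4$ we construct an $N$-player concurrent stochastic game with safety objectives and $O(N^2)$ states in which one designated player needs at least $2^N/(4N)$ states of deterministically updated memory in every exact Nash equilibrium. The $N$ bits of memory used by Secchi and Sudderth are thus optimal up to $\log_2N+2$ bits. We also show that with countably many states an exact equilibrium need not exist, even for two players. Finally, we show that a finite two-player turn-based stochastic game need not have a stationary $\eps$-Nash equilibrium when one player has a reachability objective and the other a reachability or a safety objective. This answers two questions of Hansen and Raskin.
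\end{abstract}

\section{Introduction}

In a stochastic game the players repeatedly and simultaneously choose actions, and these actions together with the current state determine the distribution of the next state. The model goes back to Shapley~\cite{Shapley}, who showed that finite zero-sum games with discounted payoffs can be played optimally by stationary strategies, which look at the current state only. Fink~\cite{Fink} and Takahashi~\cite{Takahashi} extended this to Nash equilibria of discounted games with any number of players. Without discounting, optimal strategies can fail to exist already in the recursive games of Everett~\cite{Everett}, where payoffs are received only when the game stops. For a class of undiscounted games one therefore asks whether equilibria exist and, if so, how much of the past the players must remember.

A basic class in which exact equilibria do exist is that of the \emph{stay-in-a-set games} of Secchi and Sudderth~\cite{SS}. Here every player has a \emph{safety objective}: the player is given a set of safe states, has \emph{lost} as soon as play leaves this set, and maximizes the probability of never losing. Play goes on after a player has lost. Secchi and Sudderth proved that with finite action sets there is a Nash equilibrium if the state space is finite, and an $\eps$-Nash equilibrium for every $\eps>0$ if it is countable. The second result was extended to Borel state spaces by Maitra and Sudderth~\cite{MS}. In the finite case the equilibrium strategies depend on the current state and on the set of players who have lost. For $N$ players this amounts to $2^N$ memory states, or $N$ bits.

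Secchi and Sudderth asked whether this memory can be dispensed with. Hansen and Raskin~\cite{HR} showed that it cannot, by a two-player game in which one bit is necessary and sufficient. To our knowledge no larger lower bound has been given. The dependence on $N$ also matters for computation: Chatterjee, Hansen and Ibsen-Jensen~\cite{CHI} use the strategies of~\cite{SS} to obtain approximate equilibria of polynomial size when the number of players is at most logarithmic. For deterministic turn-based games little memory is needed. Main~\cite{Main} showed that every pure Nash equilibrium of such a game with safety objectives can be matched or improved with $N^2+2N$ memory states, and Alluwaym, Main and Schewe~\cite{AMS} showed that stationary equilibria always exist.

We show that in general almost all of the $N$ bits are needed. A strategy has \emph{memory} $M$ if its mixed action is a function of the current state and of a memory state in the set $M$. The memory state has a fixed initial value. After each round it is updated deterministically, as a function of its old value, the old and new state of the game, and the actions of all players. Equilibria are with respect to a given initial state, actions are observed, and arbitrary deviations are allowed.

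\begin{theorem}\label{thm:main}
For every $N\ge4$ there is an $N$-player stay-in-a-set game with $O(N^2)$ states and a designated player with the following property. If in some Nash equilibrium the strategy of this player has memory $M$, then
\[
|M|\ \ge\ \frac{2^{N-2}-1}{N-2}\ \ge\ \frac{2^N}{4N}\enspace.
\]
\end{theorem}

The worst-case number of bits needed for an exact equilibrium thus lies between $N-\log_2N-2$ and $N$. Nothing is assumed about the strategies of the other players or about the equilibrium payoffs, and threats that are not credible are permitted. In each state at most three players have a choice, among fewer than $N$ actions, so the game has a description of size polynomial in $N$.

We take two ideas from the example of~\cite{HR}: one player wins if the game never stops, and another is made impatient by a losing state that is not absorbing. What we add is a player who bets on the actions of the first. The bets keep a large family of plays on the equilibrium path, where they cannot be deterred by threats, and they fix the payoff of the first player along these plays exactly. The equilibrium conditions then force the betting player to find a repetition in a stream of symbols. This task is known to be expensive in space (cf.\ Tarui~\cite{Tarui}), and we prove the bound we need directly.

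The same device shows that the $\eps$ in the second result of Secchi and Sudderth cannot be removed.

\begin{theorem}\label{thm:countable}
There is a two-player stay-in-a-set game with countably many states, and at most three actions per player in each state, that has no Nash equilibrium.
\end{theorem}

We also consider \emph{reachability objectives}, where a player wins by visiting a given set of states. With such objectives stationary $\eps$-Nash equilibria can fail to exist, by examples of Flesch, Thuijsman and Vrieze~\cite{FTV} for three players and of Simon~\cite{Simon} for two. Boros and Gurvich~\cite{BG} and Kuipers et al.~\cite{KFSV} gave a three-player turn-based game without a stationary Nash equilibrium. Hansen and Raskin~\cite{HR} asked whether two-player turn-based reachability games always have a stationary Nash equilibrium. They also asked whether games between one reachability player and one safety player always have stationary $\eps$-Nash equilibria. A single example answers both questions.

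\begin{theorem}\label{thm:reach}
There is a finite two-player turn-based stochastic game, in which Player~1 has a reachability objective, that has no stationary $\eps$-Nash equilibrium for $0\le\eps\le1/400$. The objective of Player~2 can be taken to be either a reachability or a safety objective.
\end{theorem}

When actions are observed, simultaneous moves are necessary for Theorem~\ref{thm:main}. Indeed, in a finite turn-based game the threat construction of Mertens and Neyman (cf.~\cite{Mertens,CMJ}) needs only $N+1$ memory states. Each player follows a positional optimal strategy~\cite{Condon} of the zero-sum game against all the others. The memory records the first player to deviate, if any, and the others then switch to their positional optimal strategy against that player.

\section{The game}

Let $n=N-2\ge2$ and $[n]=\{1,\dots,n\}$. The game $\calG_n$ is played by Runner, Bettor, and $n$ guards. Runner walks past a sequence of guards of her own choosing, and she has to name each guard before walking past the preceding one. She wins if the game never stops, and she can secure payoff $1/2$ by quitting. A guard loses when Runner walks past him, and he may prevent this by blocking her, which stops the game. Bettor may stop the game by betting on the action that Runner is choosing. He is the designated player of Theorem~\ref{thm:main}.

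We say that the game \emph{stops with payoffs} $(a_1,a_2,a_3)$ if it moves at random to one of eight absorbing states, which is safe for Runner with probability $a_1$, for Bettor with probability $a_2$, and for all guards with probability $a_3$, independently. An omitted third entry is $1$. We let $\lambda=1-\frac3{4n}$ and $\mu=1-\frac1{4n}$, so that
\begin{equation}\label{eq:const}
\frac12\ \le\ 1-\frac1n\ <\ \lambda\ <\ \frac{1+\lambda}2\ <\ \mu\ <\ 1\enspace.
\end{equation}
The remaining states are an initial state and states $A_k$, $B_{k,l}$, $C_{k,l}$, $L_{k,l}$ for $k,l\in[n]$. These are safe for all players, except that $L_{k,l}$ is unsafe for Guard~$k$. From the initial state the game moves to $A_k$ for a uniformly random $k$. It then proceeds as follows, see Figure~\ref{fig:game}.

\begin{itemize}
\item In the \emph{choice state} $A_k$, Runner picks $l\in[n]$. Bettor either passes or bets against some $m\in[n]$. If he passes, the game moves to $B_{k,l}$. Otherwise it stops, with payoffs $(1,0)$ if $l=m$ and $(\half,1)$ if $l\ne m$.

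\item In the \emph{buffer state} $B_{k,l}$, Runner quits ($q$) or continues ($c$). Bettor passes, bets on quit ($b_q$), or bets on continue ($b_c$). The next state, or the payoffs with which the game stops, are given by
\[
\begin{array}{c|ccc}
 & \text{pass} & b_q & b_c\\\hline
q & (\half,\lambda) & (\half,\mu) & (\half,0)\\
c & C_{k,l} & (1,0) & (0,\mu)
\end{array}
\]

\item In the \emph{guard state} $C_{k,l}$, Runner plays $q$ or $c$, Bettor passes or plays $b_q$, and Guard~$k$ opens or blocks. The outcome is given by
\[
\begin{array}{c|cc}
\text{open} & \text{pass} & b_q\\\hline
q & (\half,\lambda,1) & (\half,\mu,1)\\
c & L_{k,l} & (1,0,0)
\end{array}
\qquad\qquad
\begin{array}{c|cc}
\text{block} & \text{pass} & b_q\\\hline
q & (1,\lambda,0) & (1,\mu,0)\\
c & (0,\lambda,1) & (0,0,1)
\end{array}
\]

\item From $L_{k,l}$ the game moves to $A_l$.
\end{itemize}

\begin{figure}[ht]
\centering
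\begin{tikzpicture}[>=stealth,thick,st/.style={circle,draw,minimum size=12mm}]
\node[st] (a) at (0,0) {$A_k$};
\node[st] (b) at (2.9,0) {$B_{k,l}$};
\node[st] (c) at (5.8,0) {$C_{k,l}$};
\node[st] (l) at (9.6,0) {$L_{k,l}$};
\node[st] (a2) at (11.8,0) {$A_l$};
\draw[->] (a) -- node[above]{\small $l$, pass} (b);
\draw[->] (b) -- node[above]{\small $c$, pass} (c);
\draw[->] (c) -- node[above]{\small $c$, pass, open} (l);
\draw[->] (l) -- (a2);
\node at (9.6,-0.95) {\small Guard $k$ loses};
\end{tikzpicture}
\caption{The game $\calG_n$. All combinations of actions not shown stop the game.}
\label{fig:game}
\end{figure}

Until the game stops, the sequence of states determines all actions played. It therefore makes no difference in $\calG_n$ whether actions are observed.

\subsection{No Nash equilibrium with small memory}\label{sec:memory}

Fix a Nash equilibrium $\sigma$ of $\calG_n$. A history is \emph{reached} if it has positive probability under $\sigma$. For a reached history $h$ we let $v(h)$ and $w(h)$ be the winning probabilities of Runner and Bettor, conditioned on $h$.

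We identify a history ending in a choice state with the word $x=k_1\cdots k_t$ of indices of the choice states visited. The guards who have lost at $x$ are $k_1,\dots,k_{t-1}$. We call $x$ \emph{new} if its last letter does not occur earlier in $x$, that is, if Guard~$k_t$ has not lost. We call $x$ \emph{calm} if it is reached and $v(x)=1/2$.

Let $x$ be a word ending in $k$, let $l\in[n]$, and consider the strategy of Bettor at the two histories that extend $x$ to $B_{k,l}$ and then to $C_{k,l}$. His \emph{answer to $l$ at $x$} is a \emph{late alarm} if he bets with positive probability in $C_{k,l}$. It is an \emph{early alarm} if he does so in $B_{k,l}$ but not in $C_{k,l}$. Otherwise it is \emph{silence}. The following is proved in Section~\ref{sec:analysis}.

\begin{proposition}\label{prop:alarm}
Every word of length one is calm. If $x$ is calm and $l\in[n]$, then the answer to $l$ at $x$ satisfies the following.
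\begin{enumerate}
\item[(i)] If it is a late alarm, then $x$ is not new.
\item[(ii)] If it is an early alarm, then $l$ occurs in $x$.
\item[(iii)] If it is silence, then $xl$ is calm. Moreover, by playing $l,c,c$ against the strategies of the others in $\sigma$, Runner gets from $x$ to $xl$ with probability $1$.
\end{enumerate}
\end{proposition}

Thus Bettor can raise an alarm only at a repeated letter. He also cannot stay silent forever on any sequence of letters, since Runner would then win by following that sequence.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the strategy of Bettor has memory $M$. The \emph{configuration} of a word $x$ consists of its last letter and the memory state at $x$. There are at most $n|M|$ configurations. The configuration of $x$ and a letter $l$ determine both the answer to $l$ at $x$ and the configuration of $xl$.

For calm $x$, let $K(x)$ be the set of letters that occur in every calm word with the same configuration as $x$. Call $x$ \emph{good} if it is calm and has the same configuration as some word that is calm and new.

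We claim that if $x$ is good and $l\notin K(x)$, then the answer to $l$ at $x$ is silence and $xl$ is good. The answer is the same at all words with the configuration of $x$. One of these words is calm and new, so by~(i) the answer is not a late alarm. One of them, say $y$, is calm and does not contain $l$, so by~(ii) the answer is not an early alarm. Hence it is silence, and by~(iii) both $xl$ and $yl$ are calm. They have the same configuration and $yl$ is new, which proves the claim.

Let now $X\subseteq[n]$ be nonempty. Start with a word $x$ consisting of one letter of $X$. It is calm and new, hence good. As long as there is a letter $l\in X\setminus K(x)$, replace $x$ by $xl$. By the claim, all words obtained are good and all answers along the way are silence.

Suppose this process never ends. Starting from the first word, Runner can then pick the appended letters in order and always continue. By~(iii), with probability $1$ the game never stops. This raises her payoff at a reached history from $1/2$ to $1$, contradicting that $\sigma$ is a Nash equilibrium.

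So the process ends in a calm word $x$ with $X\subseteq K(x)$. All letters of $x$ belong to $X$, and therefore $K(x)=X$. Since $K(x)$ depends only on the configuration of $x$, different sets $X$ give different configurations, and $n|M|\ge2^n-1$. The second inequality of the theorem is equivalent to $2^{n+1}\ge n+2$.
\end{proof}

\subsection{Detailed payoff analysis}\label{sec:analysis}

An action is \emph{used} at a history if $\sigma$ gives it positive probability there. If $h$ is reached and a player has not lost at $h$, then the strategy of this player is a best reply also conditioned on $h$. Otherwise the player would gain by changing strategy after $h$ only. In particular, every action the player uses at $h$ gives exactly the conditional payoff of the player at $h$. We never assume anything about histories that are not reached or about players who have lost.

As long as the game has not stopped, Runner secures $1/2$ by quitting at her first opportunity, and Bettor secures $\lambda$ by always passing. This holds whatever the others do. Hence $v\ge1/2$ and $w\ge\lambda$ at all reached histories where the game has not stopped. By~\eqref{eq:const} this restricts the bets at such a history as follows, where $p$ denotes the probability that Runner quits.
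\begin{itemize}
\item The bet $b_q$ gives $\mu p$, so it is used only if $p>1/2$.
\item The bet $b_c$ gives $\mu(1-p)$, so it is used only if $p<1/2$.
\item A bet against $m$ is used only if Runner picks $m$ with probability at most $1-\lambda<1/n$.
\end{itemize}
We go through the three kinds of states backwards.

\begin{lemma}\label{lem:guard}
Let $h$ be a reached history ending in $C_{k,l}$, and let $h^+$ be its extension through $L_{k,l}$ to $A_l$.
\begin{enumerate}
\item[(a)] If Guard~$k$ has not lost, then Bettor uses no bet at $h$, and $w(h)<\mu$.
\item[(b)] If Bettor uses no bet at $h$, then $h^+$ is reached, and $v(h)=1/2$ if and only if $v(h^+)=1/2$. When these equalities hold, Guard~$k$ opens with probability $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Guard~$k$ gets $p$ by opening and $1-p$ by blocking. Suppose that $b_q$ has probability $\beta>0$. Then $p>1/2$, so the guard opens with probability $1$. Now $q$ gives Runner $1/2$, whereas with $c$ she secures $\beta+(1-\beta)/2>1/2$. This contradicts $p>0$, so Bettor passes.

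If the guard opens with positive probability, then $p\ge1/2$. In any case the game therefore stops in this round with probability at least $1/2$, and Bettor then receives $\lambda$. Hence $w(h)\le(1+\lambda)/2<\mu$.

(b) We have $p<1$, since otherwise $b_q$ would give Bettor $\mu>\lambda$. So $c$ is used and gives Runner $v(h)$. Let $e$ be the probability that the guard blocks. Then $e<1$, since otherwise $c$ would give $0$. Thus $h^+$ is reached, and comparing $c$ with $q$ yields
\[
(1-e)\,v(h^+)\ =\ v(h)\ \ge\ (1+e)/2\enspace.
\]
If either of $v(h)$ and $v(h^+)$ equals $1/2$, it follows that $e=0$ and that both equal $1/2$.
\end{proof}

\begin{lemma}\label{lem:buffer}
Let $h$ be a reached history ending in $B_{k,l}$, let $h^+$ be its extension to $C_{k,l}$, and let $\pi$ be the probability that Bettor passes at $h$. Then $h^+$ is reached and $v(h)=\pi\,v(h^+)$. If Guard~$k$ has not lost, then $v(h)=1/2$.
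\end{lemma}

\begin{proof}
Suppose that $b_q$ is used. Then $p>1/2$, so $b_c$ is not used. With $c$ Runner then secures more than $1/2$, whereas $q$ gives $1/2$. This contradicts $p>0$, so $b_q$ is not used.

It follows that $p<1$, because $b_q$ is the only best reply to $p=1$. So $c$ is used and gives $v(h)\ge1/2$. As $c$ gives $0$ against $b_c$, we have $\pi>0$. Hence $h^+$ is reached and $v(h)=\pi\,v(h^+)$.

Assume that Guard~$k$ has not lost. If $p=0$, then $b_c$ gives Bettor $\mu$, whereas passing gives $w(h^+)<\mu$ by Lemma~\ref{lem:guard}(a). This contradicts $\pi>0$. So $q$ is used, and $v(h)=1/2$.
\end{proof}

\begin{lemma}\label{lem:choice}
Let $x$ be a reached history ending in $A_k$.
\begin{enumerate}
\item[(a)] If Bettor uses a bet at $x$, then $v(x)>1/2$.
\item[(b)] If $x$ is new, then $x$ is calm.
\item[(c)] If $x$ is calm, then Bettor uses no bet at $x$, and for every $l\in[n]$ the extension $h$ of $x$ to $B_{k,l}$ is reached and has $v(h)=1/2$.
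\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the bet against $m$ has probability $\beta>0$, then by picking $m$ Runner secures $\beta+(1-\beta)/2$.

(b) Runner picks some $l$ with probability at least $1/n$, and the bet against this $l$ is not used. Against every other bet, $l$ gives her $1/2$. If passing is used, then against it $l$ leads to a reached history ending in $B_{k,l}$, where her payoff is $1/2$ by Lemma~\ref{lem:buffer}. So the used action $l$ gives exactly $1/2$.

(c) By (a), Bettor passes. Suppose that Runner does not use some $m\in[n]$. Betting against $m$ would give Bettor $1$, so $w(x)=1$. The only way for the game to stop with payoff $1$ to Bettor is a successful bet in a choice state, which gives Runner $1/2$. Conditioned on $x$, the game thus almost surely either stops in this way or never stops. The second case gives Runner $1$, so it has probability $0$, as $v(x)=1/2$. Consequently $x$ has a reached extension $y$, ending in a choice state, at which a bet is used. Also conditioned on $y$ the game almost surely stops with payoff $1/2$ to Runner. So $v(y)=1/2$, which contradicts~(a).

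Hence Runner uses every $l\in[n]$, and each of these actions gives her $v(x)=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alarm}]
Words of length one are reached and new, hence calm by Lemma~\ref{lem:choice}(b).

Let $x$ be calm with last letter $k$. Let $h$ be its extension through $B_{k,l}$ to $C_{k,l}$, and let $\pi$ be the probability that Bettor passes in $B_{k,l}$ on the way. By Lemmas~\ref{lem:choice}(c) and~\ref{lem:buffer}, the history $h$ is reached and $\pi\,v(h)=1/2$. Statement~(i) now follows from Lemma~\ref{lem:guard}(a).

In the other two cases Bettor uses no bet at $h$. By Lemma~\ref{lem:guard}(b), the word $xl$ is then reached, and it is calm if and only if $\pi=1$. For an early alarm we have $\pi<1$. So $xl$ is not calm, and by Lemma~\ref{lem:choice}(b) it is not new, which is~(ii). For silence we have $\pi=1$, so $xl$ is calm. Bettor then passes with probability $1$ in each of $A_k$, $B_{k,l}$ and $C_{k,l}$, and by Lemma~\ref{lem:guard}(b) the guard opens with probability $1$. This is~(iii).
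\end{proof}

\subsection{A Nash equilibrium}

As an illustration we describe an equilibrium of $\calG_n$ of the form given by Secchi and Sudderth. Let $D$ be the set of guards who have lost, and let the current state be $A_k$, $B_{k,l}$ or $C_{k,l}$.

If $k\in D$, then Runner picks $k$ or continues, Bettor passes, and the guard opens. From $A_k$ every player who has not lost then wins with probability $1$.

If $k\notin D$, then Runner picks $l$ uniformly in $A_k$ and quits with probability $1/2$ in $C_{k,l}$, and Bettor passes in both states. The remaining actions depend on $l$.
\begin{itemize}
\item For $l\notin D\cup\{k\}$ the guard opens. In $B_{k,l}$ Runner quits with probability $1/2$ and Bettor passes.
\item For $l\in D\cup\{k\}$ the guard blocks with probability $1/3$. In $B_{k,l}$ Runner quits with probability $1/(4n-2)$, and Bettor plays $b_c$ with probability $1/4$ and passes otherwise.
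\end{itemize}

Within a bounded number of rounds the game stops or enters a state $A_k$ with $k\in D$. It thus suffices to check deviations in a single round with $k\notin D$. The guard is indifferent between his actions. So is Runner, who gets $2/3$ in $C_{k,l}$ when $l\in D\cup\{k\}$, and $1/2$ in all other cases. When $l\in D\cup\{k\}$, Bettor gets $1-\frac1{2n}$ in $C_{k,l}$, and this makes him indifferent between passing and $b_c$ in $B_{k,l}$. Every unused bet gives him at most $1-1/n<\lambda$. In this equilibrium Bettor raises an early alarm at the first repeated letter.

\section{Two games with two players}

In the next two games, stopping with a pair of payoffs is again implemented by a random move to absorbing states, each of which is winning or losing for each player.

\subsection{No Nash equilibrium with countably many states}

The players are Runner and Bettor. The non-absorbing states are $t=1,2,\dots$. They are safe for both players, and play starts in state $1$. In state $t$ the outcome is given by
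\[
\begin{array}{c|ccc}
 & \text{pass} & b_q & b_c\\\hline
q & (\half,\tfrac34) & (\half,1) & (\half,0)\\
c & * & (1,0) & (0,1)
\end{array}
\]
At the entry $*$ the game stops with payoffs $(\half,\tfrac34)$ with probability $2^{-t}$, and otherwise moves to state $t+1$.

\begin{proof}[Proof of Theorem~\ref{thm:countable}]
Suppose that there is a Nash equilibrium. Exactly one history ends in state $t$. Assume that it is reached, and let $p$, $\beta_q$, $\beta_c$ be the probabilities of $q$, $b_q$, $b_c$ there.

If $p=1$, the only best reply of Bettor is $b_q$, against which Runner prefers $c$. If $p=0$, passing gives Bettor at most $1-2^{-t}/4$, so his only best reply is $b_c$, against which Runner prefers $q$. Hence $0<p<1$, and both actions give Runner $1/2$.

Bettor secures $3/4$ by always passing. So $\beta_q>0$ requires $p\ge3/4$, and $\beta_c>0$ requires $p\le1/4$. At most one bet is therefore used. It does not have probability $1$, since $c$ gives Runner $1/2$. Thus state $t+1$ is reached as well, and by the preceding paragraph the payoff of Runner there is $1/2$. In state $t$ the action $c$ then gives her $1/2+(\beta_q-\beta_c)/2$. Hence $\beta_q=\beta_c$, and both are $0$.

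By induction Bettor passes with probability $1$ in every state. By always continuing, Runner then gets $\frac12+\frac12\prod_{t\ge1}(1-2^{-t})>\frac12$, a contradiction.
\end{proof}

\subsection{No stationary \texorpdfstring{$\eps$}{epsilon}-Nash equilibrium with a reachability objective}

In this game we multiply all payoffs by $5$. For $i\in\{1,2\}$ let $j$ denote the other player. Player~$i$ controls two states, $i$ and $i'$, and the initial state moves to one of these four states uniformly at random.
\begin{itemize}
\item In state $i$, Player~$i$ either \emph{waits}, moving to state $j$, or \emph{yields}, moving to state $j'$.
\item In state $i'$, Player~$i$ either \emph{settles} or \emph{insists}. Settling stops the game with payoff $3$ to Player~$i$ and $5$ to Player~$j$. Insisting stops the game with probability $1/2$, with payoff $4$ to Player~$i$ and $1$ to Player~$j$, and otherwise moves to state $i$.
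\end{itemize}
Player~1 has the objective of reaching an absorbing state that is winning for him, so he gets $0$ if the game never stops. Player~2 has either the corresponding reachability objective, or the safety objective of avoiding the absorbing states that are losing for him. As in the examples of~\cite{FTV}, we use that a stationary strategy eventually plays any action of positive probability if its state keeps being visited.

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
Suppose that there is a stationary $\frac1{400}$-Nash equilibrium. Let Player~$i$ yield with probability $p_i$ and settle with probability $r_i$, and let $u_i(s)$ be his payoff from state $s$. Each of the four states is entered first with probability $1/4$. So from none of them can a player gain more than $\eta=5\cdot4/400=1/20$.

If $p_1=p_2=0$, then $u_1(1)=0$. By always yielding, Player~1 makes the game stop almost surely and gets at least $1$, a contradiction. The rest of the argument does not depend on which objective Player~2 has and is symmetric in the players, so we may assume $p_2>0$.

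By always waiting and insisting, Player~1 now gets $4$ from each of the states $1$, $2$ and $1'$. Let $V\ge4$ be his best-reply payoff from $1'$. Then $V-\eta\le u_1(1')\le3r_1+(1-r_1)V$, and hence $r_1\le\eta$. Each visit to $1'$ stops the game with probability at least $1/2$, so the expected number of visits is at most $2$. From any state, Player~1 thus settles with total probability at most $2\eta$.

Suppose that also $p_1>0$. Then the same holds for Player~2, and $u_1(1)+u_2(1)\ge8-2\eta$. The game stops almost surely. The payoffs sum to $8$ if a player settles and to $5$ otherwise. So $u_1(1)+u_2(1)\le5+3\cdot4\eta<8-2\eta$, a contradiction.

Suppose finally that $p_1=0$. Then state $2'$ is never visited from states $1$ and $2$, and the game stops almost surely. Hence $u_1(1)\le4$ and $u_2(2)\le1+4\cdot2\eta=1.4$. In state $2'$, insisting gives Player~2 the payoff $2+u_2(2)/2\le2.7$, whereas settling gives $3$. So $0.3\,(1-r_2)\le\eta$, that is, $r_2\ge5/6$. By yielding in state $1$, Player~1 then gets at least $25/6>4+\eta$, again a contradiction.
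\end{proof}

\section{Conclusion and Further Problems}

We have shown that exact Nash equilibria of finite $N$-player stay-in-a-set games need $N-O(\log N)$ bits of deterministically updated memory in the worst case, and that they need not exist when the state space is countable. In both respects the theorem of Secchi and Sudderth is essentially the best possible. A factor of $4N$ remains between the lower and upper bounds on the number of memory states.

Our lower bound does not cover memory that is updated using private randomness. With such memory Bettor could secretly pick a single guard to watch, and the counting argument of Section~\ref{sec:memory} breaks down. Does every finite stay-in-a-set game have a Nash equilibrium in which each player has polynomially many memory states of this kind?

For turn-based games, the bound of $N+1$ memory states relies on observed actions and on threats that need not be credible. How much memory is needed in turn-based stochastic games if only states are observed, or if the equilibrium is to be subgame perfect? Finally, $\calG_n$ uses chance only in its first move and when it stops. Is exponential memory needed also in deterministic concurrent games?

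\end{document}
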